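# A Short Proof of the Compositional Construction of Control Barrier Functions for Stochastic Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the compositionality theorem of Nejati, Soudjani and Zamani for networks of controlled jump diffusions with Markovian switching. The theorem assumes a sum-type small-gain condition and a separation of the weighted initial and unsafe levels. It concludes that a weighted sum of local pseudo-barrier functions is a control barrier function for the network, with respect to the product initial and unsafe sets. Our proof applies the generator to one summand at a time and then selects a largest term twice. It needs neither the transition matrix of the joint mode process nor an optimization problem for the decay rate. It gives the original constants and an explicit class $\mathcal K_\infty$ rate, and it allows the factor $N-1$ in the gain assumption for $N$ subsystems to be replaced by the in-degree. A ring network illustrates the result.

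## 1. Introduction

**Motivations and State of the Art.** A barrier function bounds the probability that a stochastic system reaches an unsafe set, without any discretization of the state set [Kus67, PJP07]. Such functions are expensive to compute for large networks. If each of $N$ subsystems switches among $m$ modes, the network already has $m^N$ modes.

The main compositionality theorem of Nejati, Soudjani and Zamani [NSZ22, Theorem 4.2] removes this obstacle when a small-gain condition holds: it builds the barrier function from certificates computed for single subsystems. Their guarantees for automata specifications are then obtained by applying Kushner's inequality to the resulting functions. This note concerns the compositionality theorem only.

**Contributions.** We prove that theorem under its original hypotheses (cf. Theorem 4.2 and Remark 4.3). The original argument, which is the only one we know, has three parts, and we shorten each.

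1. It tabulates the $9\times9$ joint transition matrix of two subsystems with three modes each, computes with it, and asserts the extension to general networks. We write the generator in terms of increments, so that transitions of other subsystems contribute zero. This handles every network at once.
2. It splits each internal input over all other subsystems and carries the resulting double sum through a long chain of inequalities. We bound each internal input through a single neighbor, the one that sends the largest signal.
3. It defines the decay rate by a constrained minimization and does not check that the result is of class $\mathcal K_\infty$, as the definition of a barrier function requires. We keep only the term with the largest local barrier value. The resulting rate is a minimum of $N$ given $\mathcal K_\infty$ functions.

The proof invokes no external result. The optimized rate of [NSZ22] is not lost, and we recover it in Corollary 4.4. All proofs are collected in the Appendix.

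**Related Work.** The weighted sum and the condition $\mu^T(-\Lambda+\Delta)<0$ come from the small-gain theory of Dashkovskiy, Ito and Wirth [DIW11]. Zamani, Rungger and Mohajerin Esfahani [ZRM17, Theorem 4.2] used them for simulation functions of jump diffusions, with convex gains and without Markovian switching. The chain of inequalities in [NSZ22] follows theirs, and our summation with weights $\mu_i$ is inherited from these works. Related theorems treat infinite deterministic networks [KMS+19] and stochastic networks with discrete-time resets [ZASL24]. Both assume linear gains, for which the difficulty in item 3 does not arise. A dissipativity-based version for discrete-time Markovian switching is stated in [LF22].

Our tools are standard. Generators of independent processes add, and estimating a sum by its largest term is the usual device behind weak triangle inequalities for comparison functions (see, e.g., [Kel14]). The contribution is the shorter proof assembled from them.

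## 2. Continuous-Time Stochastic Hybrid Systems

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $[x_1;\dots;x_N]$ for a stacked vector, and $\mathsf e_\ell$ for the $\ell$-th unit vector. Inequalities between vectors are componentwise. The class $\mathcal K_\infty$ consists of the increasing bijections of $\mathbb R_{\ge0}$. It is closed under inversion and finite minima.

### 2.2. Continuous-Time Stochastic Hybrid Systems

**Definition 2.1.** A continuous-time stochastic hybrid system (ct-SHS) $\Sigma$ has a state set $X\subseteq\mathbb R^n$, an external input set $U$, an internal input set $W$, a finite mode set $P$ and an output map $h$. Its state obeys
$$
\mathsf d\xi=f_{\mathbf p(t)}(\xi,\nu,w)\,\mathsf dt+\sigma_{\mathbf p(t)}(\xi)\,\mathsf d\mathbb W_t+\rho_{\mathbf p(t)}(\xi)\,\mathsf d\mathbb P_t .
$$
Here $\mathbb W$ is a Brownian motion, independent of the vector $\mathbb P$ of independent Poisson processes with rates $\bar\lambda_\ell$. In state $x$, the mode $\mathbf p(t)$ switches from $p$ to $p'\ne p$ at rate $\tilde\lambda_{pp'}(x)\ge0$.

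Let $V(x,p)$ be twice differentiable in $x$ and defined at the post-jump states below. For given input values, the generator of the state-mode pair acts on $V$ by
$$
\begin{aligned}
\mathcal GV(x,p)={}&\partial_xV(x,p)\,f_p(x,\nu,w)+\tfrac12\mathsf{Tr}\big(\sigma_p(x)\sigma_p(x)^T\partial_{x,x}V(x,p)\big)\\
&+\sum_\ell\bar\lambda_\ell\big[V(x+\rho_p(x)\mathsf e_\ell,p)-V(x,p)\big]
+\sum_{p'\ne p}\tilde\lambda_{pp'}(x)\big[V(x,p')-V(x,p)\big].
\end{aligned}\tag{2.1}
$$
With the usual convention $\tilde\lambda_{pp}=-\sum_{p'\neq p}\tilde\lambda_{pp'}$, this is exactly the expression $\mathcal LV(x,p)+\sum_{p'}\tilde\lambda_{pp'}(x)V(x,p')$ used in [NSZ22].

## 3. Control Pseudo-Barrier and Barrier Functions

We recall two notions from [NSZ22], the first for subsystems and the second for networks. In both, $X_0,X_u\subseteq X$ are the initial and unsafe sets, and $\mathcal B:X\times P\to\mathbb R_{\ge0}$ is twice differentiable in $x$.

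**Definition 3.1.** $\mathcal B$ is a *control pseudo-barrier function* (CPBF) if every mode $p$ admits $\alpha_p,\kappa_p\in\mathcal K_\infty$, $\rho_{\mathrm{int},p}\in\mathcal K_\infty\cup\{0\}$ and $\gamma_p,\lambda_p,\psi_p\ge0$ with
$$
\mathcal B(x,p)\ge\alpha_p(\|h(x)\|^2)\quad\text{on }X,\tag{3.1}
$$
$$
\mathcal B(x,p)\le\gamma_p\quad\text{on }X_0,\qquad \mathcal B(x,p)\ge\lambda_p\quad\text{on }X_u,\tag{3.2}
$$
and if for each $(x,p)$ some $\nu\in U$ achieves
$$
\mathcal G\mathcal B(x,p)\le-\kappa_p(\mathcal B(x,p))+\rho_{\mathrm{int},p}(\|w\|^2)+\psi_p\quad\text{for all }w\in W.\tag{3.3}
$$

**Definition 3.2.** For a system without internal inputs, $\mathcal B$ is a *control barrier function* (CBF) if there are $\kappa\in\mathcal K_\infty$, $\psi\ge0$ and $\lambda>\gamma\ge0$ with
$$
\mathcal B\le\gamma\quad\text{on }X_0\times P,\qquad \mathcal B\ge\lambda\quad\text{on }X_u\times P,\tag{3.4}
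$$
and if for each $(x,p)$ some $\nu\in U$ achieves
$$
\mathcal G\mathcal B(x,p)\le-\kappa(\mathcal B(x,p))+\psi.\tag{3.5}
$$

## 4. Compositional Construction of CBF

Let $\Sigma_1,\dots,\Sigma_N$ be ct-SHS, whose data and generators carry an index $i$. Their internal inputs and output maps are divided into blocks,
$$
w_i=(w_{ij})_{j\ne i}\in W_i=\prod_{j\ne i}W_{ij},\qquad h_i=[h_{i1};\dots;h_{iN}],
$$
where $h_{ii}(x_i)=x_i$ and $h_{ji}(X_j)\subseteq W_{ij}$ for $j\neq i$. The set of neighbors of $\Sigma_i$ is $\mathcal N_i:=\{j\ne i: h_{ji}\not\equiv0\}$, and its in-degree is $d_i:=|\mathcal N_i|$.

**Definition 4.1.** The interconnection $\Sigma=\mathcal I(\Sigma_1,\dots,\Sigma_N)$ is the ct-SHS without internal inputs that has state set $\prod_iX_i$, input set $\prod_iU_i$ and mode set $\prod_iP_i$. Its drift stacks the local drifts, evaluated at $w_{ij}=h_{ji}(x_j)$. Its diffusion and reset matrices are block diagonal, with the local matrices as blocks. Each switch changes a single component $p_i$, at the rate prescribed by $\Sigma_i$ in state $x_i$.

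Suppose that each $\Sigma_i$ has a CPBF $\mathcal B_i$ for sets $X_{0_i},X_{u_i}$. We impose the following condition on the gains.

**Assumption 1.** There are $\hat\gamma_i\in\mathcal K_\infty$, $\hat\lambda_i>0$ and $\hat\delta_{ij}\ge0$ such that, for all $i$, all modes and all $s\ge0$,
$$
\kappa_{ip_i}(s)\ge\hat\lambda_i\hat\gamma_i(s),\tag{4.1}
$$
$$
\rho_{\mathrm{int},ip_i}\big(d_i\,\alpha_{jp_j}^{-1}(s)\big)\le\hat\delta_{ij}\hat\gamma_j(s)\qquad\text{for } j\in\mathcal N_i,\tag{4.2}
$$
and $\hat\delta_{ij}=0$ for $j\notin\mathcal N_i$.

Put $\Lambda:=\mathsf{diag}(\hat\lambda_1,\dots,\hat\lambda_N)$ and $\Delta:=(\hat\delta_{ij})$. We can now state the main result.

**Theorem 4.2.** *Let $\Sigma=\mathcal I(\Sigma_1,\dots,\Sigma_N)$, and let the subsystems have CPBFs $\mathcal B_i$ that satisfy Assumption 1. Suppose that a vector $\mu>0$ satisfies*
$$
c^T:=\mu^T(\Lambda-\Delta)>0,\tag{4.3}
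$$
$$
\lambda:=\sum_i\mu_i\min_{p_i}\lambda_{ip_i}\;>\;\gamma:=\sum_i\mu_i\max_{p_i}\gamma_{ip_i}.\tag{4.4}
$$
*Then $\mathcal B(x,p):=\sum_i\mu_i\mathcal B_i(x_i,p_i)$ is a CBF for $\Sigma$ with $X_0=\prod_iX_{0_i}$ and $X_u=\prod_iX_{u_i}$. Its levels are $\gamma$ and $\lambda$, and one may take*
$$
\psi:=\sum_i\mu_i\max_{p_i}\psi_{ip_i},\qquad
\kappa(s):=\min_j c_j\hat\gamma_j(s/\bar\mu),\qquad\text{where }\bar\mu:=\sum_i\mu_i .
$$

**Remark 4.3.** Theorem 4.2 contains [NSZ22, Theorem 4.2], with the same $\mathcal B$, $\gamma$, $\lambda$ and $\psi$. The assumption there has $N-1$ in place of $d_i$, and mode-dependent constants $\hat\lambda_{ip_i}$ and $\hat\delta_{ijp_j}$. The matrices $\Lambda$ and $\Delta$ are formed from their minima and maxima over the modes, respectively. Since $d_i\le N-1$ and $\rho_{\mathrm{int},ip_i}$ is nondecreasing, that assumption implies ours with the same $\Lambda$ and $\Delta$.

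The explicit rate suffices for the theorem. The next corollary recovers the optimized rate of [NSZ22], with the minimum taken over all nonnegative vectors. It also gives a linear rate of the kind required by the finite-horizon probability bound in that paper.

**Corollary 4.4.** *Under the hypotheses of Theorem 4.2, $\kappa$ may be replaced by the $\mathcal K_\infty$ function*
$$
\kappa^*(s):=\min\Big\{\sum_jc_j\hat\gamma_j(b_j):\ b\ge0,\ \mu^Tb=s\Big\}.
$$
*If, in addition, $\hat\gamma_j(s)\ge a_js$ for all $j$ and $s\geq0$, with constants $a_j>0$, then $\kappa$ may also be replaced by $s\mapsto s\min_j(c_ja_j/\mu_j)$.*

## 5. Case Study

Consider a ring of $N\ge2$ scalar subsystems with $X_i=U_i=\mathbb R$, $P_i=\{1,2\}$ and
$$
\mathsf d\xi_i=\Big(\nu_i+\frac{\xi_{i-1}}{\mathbf p_i(t)}\Big)\mathsf dt+0.1\,\mathsf d\mathbb W_t^i+0.1\,\mathsf d\mathbb P_t^i,\qquad \xi_0:=\xi_N .
$$
All Poisson and switching rates equal $1$. Here $d_i=1$ and $\|h_i(x_i)\|^2=2x_i^2$. Let $X_{0_i}=[-0.1,0.1]$ and $X_{u_i}=\{|x_i|\ge2\}$.

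For $\mathcal B_i=p_ix_i^2$ and $\nu_i=-3x_i-0.1$, formula (2.1) gives
$$
\mathcal G_i\mathcal B_i=(3-8p_i)x_i^2+2x_iw_{i,i-1}+0.02p_i\le-4\mathcal B_i+\|w_i\|^2+0.04 .
$$
Thus $\mathcal B_i$ is a CPBF with $\alpha_{ip_i}(s)=s/2$, $\gamma_{ip_i}=0.02$ and $\lambda_{ip_i}=4$. Assumption 1 holds with $\hat\gamma_i(s)=s$, $\hat\lambda_i=4$ and $\hat\delta_{i,i-1}=2$, and the weights $\mu_i=1$ give $c_j=2$.

By Corollary 4.4, $\sum_ip_ix_i^2$ is a CBF for every $N\geq2$, with $\gamma=0.02N$, $\lambda=4N$, $\psi=0.04N$ and rate $2s$. With $N-1$ in place of $d_i$, the same choices give $c_j=6-2N$, which violates (4.3) for $N\ge3$.

## 6. Conclusion

We proved the compositionality theorem of [NSZ22] from the linearity of the generator and two selections of a largest term. The argument covers all network sizes and mode sets at once, and it uses no linearity or convexity of the gains.

## 7. Appendix

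**Proof (Theorem 4.2).** The function $\mathcal B$ is nonnegative and twice differentiable in $x$. Summing (3.2) with weights $\mu_i$ gives (3.4), and $\lambda>\gamma$ by (4.4). By (4.3), $\kappa$ is a minimum of finitely many $\mathcal K_\infty$ functions, so $\kappa\in\mathcal K_\infty$.

To prove (3.5), fix $(x,p)$ and put $b_i:=\mathcal B_i(x_i,p_i)$ and $g_i:=\hat\gamma_i(b_i)\geq0$. Choose each $\nu_i$ as in (3.3) at $(x_i,p_i)$. This choice serves every internal input, and in particular the actual one, $w_i=(h_{ji}(x_j))_{j\ne i}\in W_i$.

*One summand at a time.* Apply (2.1) for the network to $\mathcal B_i(x_i,p_i)$. Its derivatives vanish outside the $i$-th block, and jumps and switches of other subsystems leave it unchanged. The remaining terms are those of $\mathcal G_i\mathcal B_i$. By linearity, $\mathcal G\mathcal B=\sum_i\mu_i\mathcal G_i\mathcal B_i$.

*The largest input block.* If $d_i>0$, take $j\in\mathcal N_i$ with $\|w_{ij}\|$ largest. Since $w_{ij}$ is a block of $h_j(x_j)$, (3.1) gives
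$$
\|w_i\|^2\le d_i\|w_{ij}\|^2\le d_i\,\alpha_{jp_j}^{-1}(b_j).
$$
By (4.2), $\rho_{\mathrm{int},ip_i}(\|w_i\|^2)\le\hat\delta_{ij}g_j\le(\Delta g)_i$. If $d_i=0$, then $w_i=0$ and the bound by $(\Delta g)_i$ is trivial. Summing (3.3) with weights $\mu_i$ and using (4.1), we get
$$
\mathcal G\mathcal B(x,p)\le\mu^T(-\Lambda+\Delta)g+\psi=-c^Tg+\psi.\tag{7.1}
$$

*The largest barrier value.* Take $k$ with $b_k$ largest. Then $b_k\ge\mu^Tb/\bar\mu$, so
$$
c^Tg\ge c_k\hat\gamma_k(b_k)\ge\kappa(\mu^Tb)=\kappa(\mathcal B(x,p)).\tag{7.2}
$$
Together, (7.1) and (7.2) give (3.5). ∎

**Proof (Corollary 4.4).** In the notation above, $c^Tg\ge\kappa^*(\mu^Tb)$ by definition. Under the additional hypothesis, also $c^Tg\ge\sum_jc_ja_jb_j\ge\mu^Tb\,\min_j(c_ja_j/\mu_j)$. Either bound turns (7.1) into (3.5).

It remains to show that $\kappa^*\in\mathcal K_\infty$. Write $\kappa^*(s)=\min_{u\in S}F(s,u)$, where
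$$
S:=\{u\ge0:\mu^Tu=1\},\qquad F(s,u):=\sum_jc_j\hat\gamma_j(su_j).
$$
Since $S$ is compact and $F$ is continuous, $\kappa^*$ is continuous, and clearly $\kappa^*(0)=0$. If $s<t$ and $u$ attains the minimum at $t$, then $\kappa^*(s)\le F(s,u)<F(t,u)=\kappa^*(t)$. Finally, the inequalities in (7.2) hold for every vector $b\ge0$, so $\kappa^*\ge\kappa$ and $\kappa^*$ is unbounded. ∎
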